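\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\AF}{\mathfrak{A}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathscr{P}}
\newcommand{\CC}{\mathscr{C}}
\newcommand{\DD}{\mathscr{D}}
\newcommand{\FF}{\mathscr{F}}
\newcommand{\KK}{\mathscr{K}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\mix}{mix}

\title{Equilibria for Pure Jump Markov Games of Mean-field-type and the Glivenko--Cantelli Property}
\author{Claude}
\date{Autonomous unpublished manuscript}

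\begin{document}
\maketitle

\begin{abstract}
We study mean-field games on a finite horizon whose players perform pure jump processes on a standard Borel space. The data are bounded and merely measurable in time and state, and the optimization is strongly concave in a finite-dimensional control. Fix a metric on probability measures that is given by a countable, uniformly bounded class of test functions, and consider the games whose data and control derivatives are Lipschitz in this metric. We prove that four statements are equivalent: all these games have an equilibrium; all of them have approximate equilibria; their equilibria are always asymptotically Nash for $N$ players; empirical measures of independent samples converge in the metric. The worst-case Nash gap has the order of the square of the worst-case sampling error. In particular, on a continuous state space a game that is Lipschitz in total variation can have no approximate equilibrium. Uniformly continuous variational derivatives restore existence, and $\frac12$-H\"older ones give the optimal gap $1/N$. Without any differentiability in the measure, the $N$-player game still has a decentralized $O(1/N)$-Nash equilibrium.
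\end{abstract}

\noindent 91A16, 60J76, 60F15.

\noindent{\bf Keywords}: Mean-field games, pure jump Markov process, total variation, Glivenko--Cantelli class, non-existence, $\eps$-Nash equilibrium.

\section{Introduction}

Mean-field game theory, initiated by Lasry and Lions \cite{LL} and by Huang, Malham\'e and Caines \cite{HMC}, treats a game with many players in two steps. The first is a fixed point problem: one looks for a feedback that is optimal against the flow of measures which it generates. The second is a law of large numbers, which shows that this feedback is almost a Nash equilibrium for $N$ players. Both steps require continuity of the data in the measure. The subject of this paper is which continuity is required.

For pure jump processes the two steps were studied by Kolokoltsov, Li and Yang \cite{KLY}, and on a finite state space by Basna, Hilbert and Kolokoltsov \cite{BHK1} and by Cecchin and Fischer \cite{CF}. Our starting point is the sequel \cite{BHK2}, which works on $\RR^k$ with the total variation norm and states a Nash gap of order $N^{-1/(2+k)}$, plus a term coming from the feedback. This norm is natural for jump processes, since it accommodates imitation and collisions. It causes trouble in both steps, however. The dynamics do not smooth, so the flows are not compact in norm. Moreover, empirical measures do not converge in norm to a law without atoms. We shall see that these two difficulties are the same.

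In our model a player in the state $z\in E$ who uses the control $u$ against a population $\mu$ moves according to the generator
\begin{equation}\label{gen}
 \Ab[t,z,\mu,u]f=\int_E\big(f(y)-f(z)\big)\,\nu(t,z,\mu,u,dy).
\end{equation}
She maximizes
\begin{equation}\label{payoff}
 \EE\Big[\int_0^T J(t,X_t,\mu_t,u_t)\,dt+G(X_T,\mu_T)\Big],
\end{equation}
where $\mu_t$ is either a deterministic flow or the empirical measure of $N$ players with independent, identically distributed initial states. Throughout, the data and their first derivatives in $u$ are bounded and Lipschitz in $\mu$ for the total variation norm, and the maximization over $u$ is strongly concave. These are Hypotheses A and B below. We assume no monotonicity, no smallness of $T$, and no continuity in $t$ or $z$.

A countable class $\FF$ of functions bounded by one defines a pseudometric, which we simply call a metric, and a sampling error:
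\begin{equation}\label{metric}
 d(\mu,\mu')=\sup_{f\in\FF}\Big|\int f\,d(\mu-\mu')\Big|,\qquad
 r_N(\mu)=\EE\, d\Big(\frac1N\sum_{j=1}^N\delta_{\xi_j},\mu\Big).
\end{equation}
Here the $\xi_j$ are independent with law $\mu$. The bounded Lipschitz, Kolmogorov and total variation metrics are of this form. We call $d$ a \emph{Glivenko--Cantelli metric} if $r_N(\mu)\to0$ for every $\mu$.

Our main result, Theorem \ref{main}, states that \emph{every $d$-Lipschitz game has an equilibrium if and only if $d$ is a Glivenko--Cantelli metric}. The same condition is necessary and sufficient for the existence of approximate equilibria, and for equilibria to be asymptotically Nash. Thus the fixed point step, in which no finite population appears, works for a whole Lipschitz class exactly when the law of large numbers does. When the condition fails, there is a counterexample with quadratic cost, jump rates between $1$ and $3$, and interaction through the terminal reward only.

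Three quantitative results complete the picture. First, the worst-case Nash gap over $d$-Lipschitz games with normalized constants has the exact order $\sup_\mu r_N(\mu)^2$. For the bounded Lipschitz metric on $[0,1]^k$, $k\ge3$, this is $N^{-2/k}$. Second, suppose that the data and their control derivatives have uniformly continuous variational derivatives. Then an equilibrium exists, even though total variation need not be a Glivenko--Cantelli metric. If these derivatives are $\alpha$-H\"older, the gap is $O(N^{-\min(1,2\alpha)})$, and this is sharp. Bounded second variational derivatives, the kind of regularity used in \cite{BHK2}, therefore give $1/N$ in every dimension. Third, under Hypotheses A and B alone, some feedback depending on $N$, on time and on the player's own state is an $O(1/N)$-Nash equilibrium. All gaps refer to deviations that may use the entire history of all players.

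The earlier existence theorems known to us give sufficient conditions only. They assume weak or Wasserstein continuity, as in \cite{La}, or, closest to our positive result, continuity under setwise convergence, as in the work of Carmona and Lacker \cite{CL} on nondegenerate diffusions. We borrow that mode of convergence from them. Examples without an equilibrium are known for discontinuous costs \cite{DGG} and for certain first order games \cite{BN}, and there is a Bayesian game without $\eps$-equilibria \cite{ST}. A recent account of approximate Nash equilibria is \cite{DT}. The order $1/N$ appears for smooth or linear-quadratic models in \cite{KLY,BHK1,Liu}, and for the bias of smooth functionals in \cite{CST}. Distributed and fully informed controls of diffusions are compared, under convexity or monotonicity, in \cite{JL,CJR}. The idea of averaging the fully informed value function and bounding the error by a variance is taken from \cite{JL}. Two results from other fields are essential: van Handel's description of universal Glivenko--Cantelli classes \cite{vH}, and the theorem of Lin and Sternfeld on Lipschitz maps without approximate fixed points \cite{LS}.

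The paper is organized as follows. Section 2 contains the hypotheses and a fixed point principle. Section 3 studies the kinetic equation and the $N$-particle propagator for a given feedback. Section 4 introduces the control problem and proves existence and non-existence of equilibria. Section 5 estimates the Nash gap and ends with the main theorem. The Appendix constructs the map used in the counterexample.

\section{Preliminary Results}

Let $E$ be a standard Borel space and $\PP=\PP(E)$ the set of probability measures on it, with the $\sigma$-field generated by the maps $\mu\mapsto\mu(B)$. All functions and kernels are jointly measurable. We write $(f,\mu)=\int f\,d\mu$ and $\|\mu\|=\sup_{|f|\le1}|(f,\mu)|$. For $x\in E^N$ put $\mu_x=\frac1N\sum_j\delta_{x_j}$, and let $x^{j,y}$ be $x$ with its $j$-th coordinate replaced by $y$.

A \emph{jump kernel} on a standard Borel space $Z$ is a nonnegative kernel $\lambda(t,z,dy)$, $t\in[0,T]$, of bounded mass. The operator $A_tf(z)=\int(f(y)-f(z))\lambda(t,z,dy)$ generates a Markov process $X$ with propagator $P^{t,s}$. Time derivatives are bounded, and are understood in integrated form at each point $z$. Dynkin's formula says that $f(t,X_t)-\int_0^t(\partial_sf+A_sf)(s,X_s)ds$ is a martingale. It also holds for kernels that depend predictably on the past, see \cite{Ja}. In particular, $\partial_tf+A_tf+h=0$ implies
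\begin{equation}\label{duhamel}
 f(t)=P^{t,s}f(s)+\int_t^sP^{t,r}h(r)\,dr .
\end{equation}
Let $\pi_t,\pi'_t$ be the marginals of two processes with the same initial law and kernels $\lambda,\lambda'$. Dynkin's formula for $s\mapsto (P')^{s,t}f$ along the first process gives
\begin{equation}\label{stab}
 \|\pi'_t-\pi_t\|\le2\int_0^t\!\!\int_Z\|\lambda'(s,z)-\lambda(s,z)\|\,\pi_s(dz)\,ds .
\end{equation}

Let $U\subset\RR^m$ be compact and convex with non-empty interior. Let $\nu\ge0$, $J$, $G$ be as in (\ref{gen}), (\ref{payoff}), and set
\[
 \Theta(t,z,\mu,u;f)=J(t,z,\mu,u)+\Ab[t,z,\mu,u]f .
\]

\noindent{\bf Hypothesis A}
\begin{itemize}
\item (A1) $J$ and $\nu$ are continuously differentiable in $u$, the latter in norm.
\item (A2) Let $\DD$ be the set of the following functions on $\PP$, called \emph{coefficients}:
\begin{gather*}
 G(z,\cdot),\qquad J(t,z,\cdot,u),\qquad \partial_{u_l}J(t,z,\cdot,u),\\
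 (f,\nu(t,z,\cdot,u)),\qquad (f,\partial_{u_l}\nu(t,z,\cdot,u)),
\end{gather*}
for all $t,z,u,l$ and $|f|\le1$. There is $K>0$ such that $|F|\le K$ and $|F(\mu)-F(\mu')|\le K\|\mu-\mu'\|$ for all $F\in\DD$.
\end{itemize}

\noindent{\bf Hypothesis B}
\begin{itemize}
\item There is $\kappa>0$ such that $u\mapsto\Theta(t,z,\mu,u;f)+\frac\kappa2|u|^2$ is concave for all $t,z,\mu$ and all $f$ with $|f|\le M:=K(1+T)$.
\end{itemize}

Hypothesis B holds, for instance, if $\nu$ is affine and $J$ is $\kappa$-strongly concave in $u$. A \emph{game} consists of $T,U,\nu,J,G$ satisfying Hypotheses A and B, and an initial law $\mu_0\in\PP$. It is \emph{$d$-Lipschitz} if $|F(\mu)-F(\mu')|\le Kd(\mu,\mu')$ for all $F\in\DD$. Note that $d(\mu,\mu')\le\|\mu-\mu'\|$. Constants $C$, and those implied by $O(\cdot)$, depend only on $K,T,m,\kappa$.

By the bounded differences inequality, $r_N(\mu)\to0$ is equivalent to almost sure convergence of the distance in (\ref{metric}). The main theorem of \cite{vH} therefore contains the following statement.

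\begin{proposition}[van Handel]\label{vH}
For a countable class $\FF$ of functions $E\to[-1,1]$ the following are equivalent.

i) $d$ is a Glivenko--Cantelli metric.

ii) $\FF$ is totally bounded in $L^1(\rho)$ for every $\rho\in\PP$.

iii) For every $\rho\in\PP$ and $\eps>0$ there are finitely many pairs $f_i^-\le f_i^+$ with $(f_i^+-f_i^-,\rho)\le\eps$ such that each $f\in\FF$ satisfies $f_i^-\le f\le f_i^+$ for some $i$.
\end{proposition}

We say that $\mu_k\to\mu$ \emph{setwise} if $(f,\mu_k)\to(f,\mu)$ for every bounded $f$.

\begin{lemma}\label{setwise}
Let finite nonnegative measures $\mu_k$ converge setwise to $\mu$, and let uniformly bounded functions $f_k$ converge pointwise to $f$. Then $(f_k,\mu_k)\to(f,\mu)$. Moreover $\mu_k^{\otimes n}\to\mu^{\otimes n}$ setwise for every $n$.
\end{lemma}

\begin{proof}
By Egorov's theorem $f_k\to f$ uniformly outside a set $B$ with $\mu(B)<\eps$, and $\mu_k(B)<\eps$ for large $k$. This gives the first claim. The second follows from it by integrating one variable at a time.
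\end{proof}

\begin{definition}
A family $\CC\subset\PP(Z)$ is almost dominated if for every $\eps>0$ there is a finite measure $\rho$ with $(\mu-\rho)^+(Z)\le\eps$ for all $\mu\in\CC$.
\end{definition}

The function $\mu\mapsto(\mu-\rho)^+(Z)$ is convex and $1$-Lipschitz. Hence almost domination passes to closed convex hulls. It also holds for a family that lies, for every $\eps>0$, within distance $\eps$ of an almost dominated one.

\begin{lemma}\label{kernels}
Let $\Lambda$ be a family of jump kernels on $Z$. Suppose that for each $\eps>0$ there is a jump kernel $q$ such that every $\lambda\in\Lambda$ satisfies $\sup_{t,z}\|\lambda(t,z)-\lambda'(t,z)\|\le\eps$ for some jump kernel $\lambda'\le q$. Then, for a fixed initial law $\pi_0$, the marginals of all these processes form an almost dominated family.
\end{lemma}

\begin{proof}
The marginals for $\lambda'$ satisfy $\pi'_t\le\pi_0+\int_0^t\pi'_sq_s\,ds$, where $\pi q_s=\int q(s,z,\cdot)\pi(dz)$. By iteration they are dominated by the finite measure
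\[
 \pi_0+\sum_{k\ge1}\int_{0<s_1<\dots<s_k<T}\pi_0q_{s_1}\cdots q_{s_k}\,ds_1\cdots ds_k .
\]
By (\ref{stab}) they are within $2T\eps$ of the marginals for $\lambda$.
\end{proof}

\begin{lemma}\label{fixed}
Let $\CC\subset\PP(Z)$ be non-empty, closed, convex and almost dominated. For some $\ell>0$ let $\KK$ be the set of curves $[0,T]\to\CC$ that are $\ell$-Lipschitz in norm. Let $\TT:\KK\to\KK$ be such that $\sup_t\|(\TT\pi^k)_t-(\TT\pi)_t\|\to0$ whenever $\pi^k,\pi\in\KK$ and $\pi^k_t\to\pi_t$ setwise for all $t$. Then $\TT$ has a fixed point.
\end{lemma}

\begin{proof}
Let $\rho_k$ correspond to $\eps=1/k$, and put $\rho=\sum_k2^{-k}\rho_k/(1+\rho_k(Z))$. Since $\mu(B)\le\rho_k(B)+1/k$ for $\mu\in\CC$, the members of $\CC$ have uniformly integrable densities with respect to $\rho$. By the theorems of Dunford--Pettis and Mazur, every sequence in $\CC$ has a subsequence converging setwise to a member of $\CC$. A diagonal argument over rational times and the Lipschitz bound show that every sequence in $\KK$ has a subsequence converging setwise at all times to a member of $\KK$. So $\TT(\KK)$ is relatively compact for the norm $\sup_t\|\cdot\|$. The map $\TT$ is continuous for this norm and $\KK$ is closed and convex. Schauder's theorem applies.
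\end{proof}

\section{Propagators and the Kinetic Equation}

A \emph{feedback} is a measurable map $\gamma:[0,T]\times E\to U$. Its flow $\mu^\gamma$ is the solution in $\PP$ of the kinetic equation
\begin{equation}\label{kinetic}
 (f,\mu_t)=(f,\mu_0)+\int_0^t\!\!\int_E\Ab[s,z,\mu_s,\gamma(s,z)]f\;\mu_s(dz)\,ds,\qquad f\text{ bounded}.
\end{equation}
To construct it, let $\mu^{\gamma,0}_t=\mu_0$, and let $\mu^{\gamma,k+1}_t$ be the marginals of the process with initial law $\mu_0$ and kernel $\nu(t,z,\mu^{\gamma,k}_t,\gamma(t,z))$. By (\ref{stab}) and (A2) this is a Picard iteration. The solution exists, is unique and $2K$-Lipschitz in time, and
\begin{equation}\label{picard}
 \|\mu_t^{\gamma,k}-\mu_t^\gamma\|\le2(2KT)^k/k! .
\end{equation}
By (\ref{stab}) and Gronwall's lemma we also have
\begin{equation}\label{gammacont}
 \sup_t\|\mu^{\gamma'}_t-\mu^\gamma_t\|\le C\int_0^T\big(|\gamma'(s)-\gamma(s)|,\mu^\gamma_s\big)\,ds .
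\end{equation}

For $F\in\DD$ consider the polynomials and the sampling bias
\[
 F_n(\mu)=\int_{E^n}F(\mu_x)\,\mu^{\otimes n}(dx),\qquad
 \beta_n(\mu)=\sup_{F\in\DD}|F_n(\mu)-F(\mu)| .
\]

\begin{definition}
A game is stable under sampling if $\beta_n\to0$ uniformly on $\{\mu\in\PP:\mu\le\rho\}$ for every finite measure $\rho$.
\end{definition}

Replacing one factor of $\mu^{\otimes n}$ at a time shows that $F_n$ is $K$-Lipschitz. Thus $\beta_n$ is $2K$-Lipschitz, and likewise $r_n$ is $2$-Lipschitz. Fix $z_0\in E$. If $(\mu-\rho)^+(E)\le\eps$, then $\mu\wedge\rho+(\mu-\rho)^+(E)\delta_{z_0}$ is a probability measure below $\rho+\delta_{z_0}$ and within $2\eps$ of $\mu$. For both $\beta_n$ and $r_n$, uniform convergence to zero on dominated sets therefore extends to almost dominated families.

Part ii) of the next proposition rests on the weak sequential continuity of polynomials on $L^1$, which is classical, cf.\ \cite{Ry}.

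\begin{proposition}\label{compact}
Let the game be stable under sampling, and let $\CC$ be the closed convex hull of all measures $\mu_t^\gamma$.

i) $\CC$ is almost dominated.

ii) If $\mu_k\to\mu$ setwise in $\CC$, then $F(\mu_k)\to F(\mu)$ for all $F\in\DD$.
\end{proposition}

\begin{proof}
i) By (\ref{picard}) it suffices to show that each family $\CC_k=\{\mu_t^{\gamma,k}:t\in[0,T],\ \gamma\text{ a feedback}\}$ is almost dominated. This is clear for $k=0$. Assume it for $k$ and fix $\eps>0$. Choose $n$ with $\beta_n\le\eps$ on $\CC_k$, and then $\rho$ with $(\mu-\rho)^+(E)\le\eps/n$ on $\CC_k$. Let $U_\eps$ be a finite $\eps$-net of $U$. Given $\gamma$, take a $U_\eps$-valued feedback $\gamma'$ with $|\gamma-\gamma'|\le\eps$, and set
\[
 \lambda'(t,z)=\int_{E^n}\nu(t,z,\mu_x,\gamma'(t,z))\,(\mu_t^{\gamma,k}\wedge\rho)^{\otimes n}(dx).
\]
This kernel is within $(K\sqrt m+1+K)\eps$ of $\nu(t,z,\mu_t^{\gamma,k},\gamma(t,z))$. The three terms come from changing the control, from sampling, and from truncating by $\rho$. Moreover
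\[
 \lambda'(t,z)\le q(t,z):=\sum_{u\in U_\eps}\int_{E^n}\nu(t,z,\mu_x,u)\,\rho^{\otimes n}(dx),
\]
and $q$ does not depend on $\gamma$. By Lemma \ref{kernels}, $\CC_{k+1}$ is almost dominated.

ii) The claim holds for each $F_n$ by Lemma \ref{setwise}, and $F_n\to F$ uniformly on $\CC$ by i).
\end{proof}

We turn to $N\ge2$ players who all use a feedback $\gamma$. Their joint state $Y$ has initial law $\mu_0^{\otimes N}$ and generator $\AF=\sum_{k=1}^NA_k$, where
\begin{gather*}
 A_kf(x)=\int_E\big(f(x^{k,y})-f(x)\big)\lambda_k(t,x,dy),\\
 \lambda_k(t,x)=\nu(t,x_k,\mu_x,\gamma(t,x_k)).
\end{gather*}
From now on $P^{t,s}$ is the propagator of $Y$. Put $\AF'=\AF-A_1$ and $\osc_jf=\sup_{x,y}|f(x^{j,y})-f(x)|$. Changing $x_j$ changes $\lambda_k$, $k\neq j$, by at most $2K/N$ in norm. The following is a version of a standard estimate for particle systems \cite[Chapter I]{Li}.

\begin{lemma}\label{osc}
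Let $\partial_tf+\AF f+h=0$ on $[0,s]$, or the same with $\AF'$. Let $\osc_jh(r)\le c_j(r)$ with $c_j$ continuous. Then
\[
 \osc_jf(t)\le\osc_jf(s)+\int_t^s\Big(\frac{2K}N\sum_k\osc_kf(r)+c_j(r)\Big)dr .
\]
In particular $\max_j\osc_jP^{t,s}g\le e^{2KT}\max_j\osc_jg$ for bounded $g$.
\end{lemma}

\begin{proof}
Put $x'=x^{j,z}$ and $\varphi(x,z)=f(x)-f(x')$, suppressing time. For $k\ne j$,
\begin{align*}
 A_kf(x)-A_kf(x')={}&\int\big(\varphi(x^{k,y},z)-\varphi(x,z)\big)\lambda_k(x,dy)\\
 &+\int\big(f((x')^{k,y})-f(x')\big)\big(\lambda_k(x,dy)-\lambda_k(x',dy)\big),
\end{align*}
and the last integral is at most $\frac{2K}N\osc_kf$ in absolute value. For $k=j$,
\begin{align*}
 A_jf(x)-A_jf(x')={}&\int\big(\varphi(x^{j,y},z)-\varphi(x,z)\big)\lambda_j(x,dy)\\
 &+\int\big(\varphi(x,y)-\varphi(x,z)\big)\lambda_j(x',dy).
\end{align*}
So $\varphi$ solves the backward equation of a jump kernel on $E^N\times E$, with a source bounded by the integrand in the statement. Now apply (\ref{duhamel}). The last claim follows from Gronwall's lemma.
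\end{proof}

For a bounded function $\psi$ on $E^N\times E^N$ let $\mix\psi$ be the supremum of
\[
 \big|\psi(x,x')-\psi(x^{j,y},x')-\psi(x,(x')^{k,y'})+\psi(x^{j,y},(x')^{k,y'})\big|
\]
over all $x,x',j,k,y,y'$. The next inequality will allow us to decouple a jump kernel from the function that it integrates. Its first part uses the resampling argument behind the Efron--Stein inequality \cite{ES}.

\begin{lemma}\label{cov}
i) If $\xi\in E^N$ has independent coordinates and $\xi'$ is an independent copy, then $|\EE\psi(\xi,\xi)-\EE\psi(\xi,\xi')|\le\frac N2\mix\psi$.

ii) If $Y'$ is an independent copy of $Y$, then
\[
 |\EE\psi(Y_t,Y_t)-\EE\psi(Y_t,Y'_t)|\le CN\mix\psi .
\]
In particular $\operatorname{Var}g(Y_t)\le CN\max_j(\osc_jg)^2$.
\end{lemma}

\begin{proof}
i) Let $\xi^{(j)}=(\xi'_1,\dots,\xi'_j,\xi_{j+1},\dots,\xi_N)$. The difference is the sum over $j$ of $\EE[\psi(\xi,\xi^{(j-1)})-\psi(\xi,\xi^{(j)})]$. Exchanging $\xi_j$ and $\xi_j'$ preserves the joint law, exchanges $\xi^{(j-1)}$ and $\xi^{(j)}$, and changes one coordinate of $\xi$. So each summand is half the expectation of a mixed difference.

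ii) Put $\psi_s=(P^{s,t}\otimes P^{s,t})\psi$. Applying Lemma \ref{osc} in each of the two arguments, to differences in the other argument, gives $\mix\psi_s\le e^{4KT}\mix\psi$. For $\chi(s,x)=\psi_s(x,x)$, the backward equation of $(Y,Y')$ shows that $(\partial_s+\AF)\chi$ equals
\[
 \sum_j\int\big(\psi_s(x^{j,y},x^{j,y})-\psi_s(x^{j,y},x)-\psi_s(x,x^{j,y})+\psi_s(x,x)\big)\lambda_j(s,x,dy).
\]
By Dynkin's formula, $|\EE\psi(Y_t,Y_t)-\EE\psi_0(Y_0,Y_0)|\le CN\mix\psi$. Since $\EE\psi(Y_t,Y_t')=\EE\psi_0(Y_0,Y_0')$, part i) concludes. For the variance take $\psi(x,x')=g(x)g(x')$.
\end{proof}

\begin{definition}
Let $\omega\ge0$ be nondecreasing with $\omega(0+)=0$. A game is $\omega$-smooth if for each $F\in\DD$ there is a bounded measurable function $DF$ on $\PP\times E$ such that, for all $\mu,\mu',y$,
\begin{gather*}
 F(\mu')-F(\mu)=\int_0^1\big(DF(\mu+r(\mu'-\mu),\cdot),\,\mu'-\mu\big)\,dr,\\
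 |DF(\mu,y)-DF(\mu',y)|\le\omega(\|\mu-\mu'\|).
\end{gather*}
\end{definition}

No continuity in $y$ is required. We measure the bias of the particle system by
\[
 b_N(\gamma)=\sup_{t}\sup_{F\in\DD}\big|\EE F(\mu_{Y_t})-F(\mu_t^\gamma)\big| .
\]

\begin{proposition}\label{bias}
i) For a $d$-Lipschitz game, $b_N(\gamma)\le C\sup_tr_N(\mu_t^\gamma)$. If $d$ is a Glivenko--Cantelli metric, this bound tends to zero and the game is stable under sampling.

ii) An $\omega$-smooth game is stable under sampling, and $b_N(\gamma)\le C(N^{-1}+\omega(2/N))$.
\end{proposition}

\begin{proof}
Write $\mu_t=\mu_t^\gamma$.

i) Let $\tilde Y$ consist of $N$ independent processes with initial law $\mu_0$ and kernel $\nu(s,z,\mu_s,\gamma(s,z))$, and let $\tilde\AF$ be its generator. Then $\tilde Y_s$ has law $\mu_s^{\otimes N}$. Put $g(x)=d(\mu_x,\mu_t)$ and $g_s=P^{s,t}g$. By Lemma \ref{osc}, $\osc_jg_s\le C/N$, so that $|(\tilde\AF-\AF)g_s(x)|\le Cd(\mu_x,\mu_s)$. Dynkin's formula along $\tilde Y$ gives
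\[
 \EE\,d(\mu_{Y_t},\mu_t)=\EE g_0(\tilde Y_0)\le r_N(\mu_t)+C\int_0^tr_N(\mu_s)\,ds ,
\]
which proves the bound.

Now let $d$ be a Glivenko--Cantelli metric and $\rho$ a finite measure. By Proposition \ref{vH}, $\FF$ is covered by a finite number $p$ of pairs with $(f_i^+-f_i^-,\rho)\le\eps$. We may truncate them to $[-1,1]$. For $\mu\le\rho$ and $x\in E^n$,
\[
 d(\mu_x,\mu)\le\eps+\sum_{i,\pm}|(f_i^\pm,\mu_x-\mu)|,
\]
hence $r_n(\mu)\le\eps+2p/\sqrt n$. So $r_n\to0$ uniformly on dominated sets, and therefore on almost dominated families. Since $\beta_n\le Kr_n$, the game is stable under sampling. Proposition \ref{compact} then gives $\sup_tr_N(\mu_t)\to0$.

ii) For $F\in\DD$ and $\bar\mu\in\PP$ let
\[
 \psi(x,x')=\int_0^1\big(DF(\bar\mu+r(\mu_{x'}-\bar\mu),\cdot),\,\mu_x-\bar\mu\big)\,dr .
\]
Then $\psi(x,x)=F(\mu_x)-F(\bar\mu)$ and $\mix\psi\le\frac2N\omega(2/N)$. Also $\EE\psi(\xi,\xi')=0$ if $\xi,\xi'$ are independent and $\EE\mu_\xi=\bar\mu$. Lemma \ref{cov} i) gives $\beta_N\le\omega(2/N)$ on all of $\PP$. With $\bar\mu_t=\EE\mu_{Y_t}$, Lemma \ref{cov} ii) gives
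\begin{equation}\label{jensen}
 |\EE F(\mu_{Y_t})-F(\bar\mu_t)|\le C\omega(2/N).
\end{equation}
It remains to compare $\bar\mu_t$ with $\mu_t$. Let $|f|\le1$ and $g_s(z,\mu)=\Ab[s,z,\mu,\gamma(s,z)]f$, so that $\frac12g_s(z,\cdot)\in\DD$. Apply Dynkin's formula, then Lemma \ref{cov} to the function $(g_s(\cdot,\mu_{x'}),\mu_x)$, whose mixed differences are $O(N^{-2})$, and then (\ref{jensen}). This yields
\begin{align*}
 (f,\bar\mu_t-\mu_0)&=\int_0^t\EE\big(g_s(\cdot,\mu_{Y_s}),\mu_{Y_s}\big)ds\\
 &=\int_0^t\big(g_s(\cdot,\bar\mu_s),\bar\mu_s\big)ds+O\big(N^{-1}+\omega(2/N)\big).
\end{align*}
The last integrand differs from the one in (\ref{kinetic}) by at most $4K\|\bar\mu_s-\mu_s\|$. Taking the supremum over $f$ and using Gronwall's lemma, we get $\|\bar\mu_t-\mu_t\|\le C(N^{-1}+\omega(2/N))$. Together with (\ref{jensen}) this proves the claim.
\end{proof}

\section{Optimal Control and Mean-field Consistency}

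By \emph{one-player data} we mean data that satisfy Hypotheses A and B and do not depend on the measure. They arise, for example, by freezing the measure argument of a game along a norm-continuous flow. Their HJB equation is
\begin{equation}\label{hjb}
 V(t,z)=G(z)+\int_t^T\max_{u\in U}\Theta(s,z,u;V(s))\,ds .
\end{equation}
The maximum is $2K$-Lipschitz in $V(s)$ for the supremum norm. So there is a unique bounded solution, and the Picard iterates converge to it uniformly, at a rate depending only on $K$ and $T$. Dynkin's formula, with nearly maximizing controls chosen from a countable dense subset of $U$, identifies $V$ as the value function, cf.\ \cite{Pl}. Thus $|V|\le M$. By Hypothesis B the maximizer in (\ref{hjb}) is unique for every $(s,z)$, and hence measurable. We call it the \emph{optimal feedback}.

The payoff $V^\gamma$ of a feedback $\gamma$ solves (\ref{hjb}) with $u=\gamma(s,z)$ in place of the maximum. If $X$ is the process controlled by $\gamma$ and started at $z$, Dynkin's formula gives
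\begin{equation}\label{regret}
\begin{split}
 (V-V^\gamma)(0,z)=\EE\int_0^T\Big[&\max_u\Theta(t,X_t,u;V(t))\\
 &-\Theta(t,X_t,\gamma(t,X_t);V(t))\Big]dt .
\end{split}
\end{equation}
We shall also use an elementary inequality. Let $\vartheta,\bar\vartheta\in C^1(U)$, let $\vartheta$ be $\kappa$-strongly concave, and let $u^*$ maximize $\bar\vartheta$. Then
\begin{equation}\label{quad}
 \max_U\vartheta-\vartheta(u^*)\le\frac1{2\kappa}|\nabla\vartheta(u^*)-\nabla\bar\vartheta(u^*)|^2 .
\end{equation}
Indeed, $\vartheta(u)-\vartheta(u^*)\le\nabla\vartheta(u^*)\cdot(u-u^*)-\frac\kappa2|u-u^*|^2$ and $\nabla\bar\vartheta(u^*)\cdot(u-u^*)\le0$.

\begin{lemma}\label{hjbstab}
Let $(\nu^k,J^k,G^k)$ and $(\nu,J,G)$ be one-player data with the same constants. Suppose that $J^k\to J$ and $G^k\to G$ pointwise, and that $\nu^k(t,z,u)\to\nu(t,z,u)$ setwise for all $t,z,u$. Then the optimal feedbacks converge pointwise.
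\end{lemma}

\begin{proof}
Let $f_k\to f$ pointwise and boundedly. By Lemma \ref{setwise}, $\Theta^k(t,z,u;f_k)\to\Theta(t,z,u;f)$. The convergence is uniform in $u$, because the derivatives in $u$ are bounded. By induction and dominated convergence, each Picard iterate for (\ref{hjb}) converges pointwise as $k\to\infty$. Hence $V^k\to V$ pointwise. Therefore $\Theta^k(t,z,\cdot\,;V^k(t))$ converges uniformly on the compact set $U$ to $\Theta(t,z,\cdot\,;V(t))$. The limit has a unique maximizer, so the maximizers converge.
\end{proof}

\begin{definition}
Given a game and a feedback $\gamma$, freeze the data along $\mu^\gamma$. We call $\gamma$ an equilibrium if it is the optimal feedback for these data, and an $\eps$-equilibrium if $(V(0)-V^\gamma(0),\mu_0)\le\eps$.
\end{definition}

\begin{theorem}\label{exist}
Every game that is stable under sampling has an equilibrium. This includes all $\omega$-smooth games, and all $d$-Lipschitz games for a Glivenko--Cantelli metric $d$.
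\end{theorem}

\begin{proof}
Take $\CC$ from Proposition \ref{compact} and $\KK$ as in Lemma \ref{fixed}, with $\ell=2K$. For $\mu\in\KK$ let $\gamma[\mu]$ be the optimal feedback for the data frozen along $\mu$, and put $\TT\mu=\mu^{\gamma[\mu]}\in\KK$. Suppose that $\mu^k_t\to\mu_t$ setwise for all $t$. By Proposition \ref{compact} ii), the frozen data converge as required in Lemma \ref{hjbstab}. So $\gamma[\mu^k]\to\gamma[\mu]$ pointwise, and $\TT\mu^k\to\TT\mu$ uniformly in norm by (\ref{gammacont}). Lemma \ref{fixed} gives a fixed point $\mu$, and $\gamma[\mu]$ is an equilibrium. The second sentence follows from Proposition \ref{bias}.
\end{proof}

For the converse we use the map $h:\ell^\infty\to\ell^1$ of Lemma \ref{LS} in the Appendix. It is Lipschitz, its coordinates $h_n$ are measurable, and for some $\tau\in(0,1]$
\begin{equation}\label{h}
 \|h(\zeta)\|_1\le1,\qquad\|\zeta-h(\zeta)\|_\infty\ge\tau\qquad\text{for all }\zeta\in\ell^\infty .
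\end{equation}
The idea is that a metric without the Glivenko--Cantelli property sees infinitely many almost orthogonal modes of the population. We let the terminal reward read the amplitudes $\zeta$ of these modes, and make the players respond with the amplitudes $h(\zeta)$.

\begin{theorem}\label{nonexist}
Suppose that $d$ is not a Glivenko--Cantelli metric. Then there are $\rho\in\PP$, a terminal reward $G$ and $\eps_0>0$ such that the game
\[
 T=1,\quad U=[-1,1],\quad\nu=(2+u)\rho(dy),\quad J=-\tfrac12u^2,\quad\mu_0=\rho
\]
is $d$-Lipschitz and has no $\eps$-equilibrium with $\eps<\eps_0$.
\end{theorem}

\begin{proof}
\emph{Step 1: the game.} By Proposition \ref{vH} there are $\rho\in\PP$ and a sequence $f_n\in\FF$ whose mutual distances in $L^1(\rho)$, hence in $L^2(\rho)$, are bounded below by a positive number. We may assume that it converges weakly in $L^2(\rho)$. The functions
\[
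 \phi_n=\tfrac14\big(f_{n+1}-f_n-(f_{n+1}-f_n,\rho)\big)
\]
tend weakly to zero, and $\liminf(\phi_n^2,\rho)>0$. They satisfy $|\phi_n|\le1$, $(\phi_n,\rho)=0$ and $|(\phi_n,\mu-\mu')|\le d(\mu,\mu')$. After passing to a subsequence of the $\phi_n$, there is $\sigma\in(0,1]$ with
\begin{equation}\label{orth}
 \sigma_n:=(\phi_n^2,\rho)\ge\sigma,\qquad|(\phi_n\phi_k,\rho)|\le\sigma\tau/4\quad(n\ne k).
\end{equation}
Put $a=\int_0^1e^{4(s-1)}ds>\frac15$ and $\theta=\sigma\tau/180$. Define
\[
 \zeta_n(\mu)=\frac{(\phi_n,\mu)}{a\theta\sigma_n},\qquad
 G(z,\mu)=\theta\sum_nh_n(\zeta(\mu))\,\phi_n(z).
\]
The map $\zeta$ is $d$-Lipschitz into $\ell^\infty$. So $G$ is measurable, bounded by $\theta$, and $d$-Lipschitz uniformly in $z$. Hypotheses A and B hold with $\kappa=1$.

\emph{Step 2: the best response.} Let $\gamma$ be an $\eps$-equilibrium with flow $\mu_t$. Write $\zeta=\zeta(\mu_1)$ and $\psi=\sum_nh_n(\zeta)\phi_n$, so that $|\psi|\le1$ and $(\psi,\rho)=0$. Since $J\le0$ with equality at $u=0$, we have $|V|\le\theta$. Put $w(t,z)=(V(t),\rho)-V(t,z)$. Then $|w|\le2\theta\le1$ and $\Theta=(2+u)w-u^2/2$. The optimal feedback is therefore $w$, and $\partial_tV+2w+w^2/2=0$. As $(w(t),\rho)=0$, this gives
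\[
 |\partial_tw-2w|=\tfrac12|w^2-(w^2,\rho)|\le2\theta^2,\qquad w(1)=-\theta\psi .
\]
Consequently
\begin{equation}\label{w}
 |w(t,z)+\theta e^{2(t-1)}\psi(z)|\le\theta^2 .
\end{equation}
By (\ref{regret}), $\frac12\int_0^1((\gamma-w)^2,\mu_t)\,dt\le\eps$. Thus
\begin{equation}\label{R}
 R:=\int_0^1(|\gamma-w|,\mu_t)\,dt\le\sqrt{2\eps}.
\end{equation}

\emph{Step 3: the resulting population.} For bounded $f$, equation (\ref{kinetic}) reads
\[
 \partial_t(f,\mu_t-\rho)=-2(f,\mu_t-\rho)-\big((f-(f,\rho))\gamma(t),\mu_t\big).
\]
Its solution is
\begin{equation}\label{solved}
 (f,\mu_t-\rho)=-\int_0^te^{2(s-t)}\big((f-(f,\rho))\gamma(s),\mu_s\big)\,ds .
\end{equation}
In particular $\|\mu_t-\rho\|\le4\theta+2R$. Now take $f=\phi_n$ and $t=1$ in (\ref{solved}), and decompose
\[
 \gamma\mu_s=w\rho+w(\mu_s-\rho)+(\gamma-w)\mu_s .
\]
Using (\ref{w}) for the first term, we obtain
\[
 |(\phi_n,\mu_1)-a\theta(\phi_n\psi,\rho)|\le\theta^2+2\theta(4\theta+2R)+R\le9\theta^2+3R .
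\]
By (\ref{orth}) and (\ref{h}), $|(\phi_n\psi,\rho)/\sigma_n-h_n(\zeta)|\le\tau/4$. Dividing the previous estimate by $a\theta\sigma_n$ and taking the supremum over $n$ yields
\[
 \tau\le\|\zeta-h(\zeta)\|_\infty\le\frac\tau4+\frac{45\theta}\sigma+\frac{15R}{\theta\sigma}=\frac\tau2+\frac{15R}{\theta\sigma}.
\]
So $R\ge\theta\sigma\tau/30=6\theta^2$, and (\ref{R}) gives $\eps\ge\eps_0:=18\theta^4$.
\end{proof}

\begin{remark}
For total variation on $E=[0,1]$ one may take Lebesgue measure for $\rho$ and $\phi_n(z)=\cos2\pi nz$. Then each $G(\cdot,\mu)$ is a trigonometric polynomial with at most $1/\tau$ terms. The degrees are unbounded, so $G$ is not uniformly Lipschitz in the state. The example therefore lies outside the class considered in \cite{BHK2}.
\end{remark}

\section{Law of Large Numbers: Equilibria and the Nash Gap}

In the $N$-player game the initial states are independent with law $\mu_0$, and the measure in (\ref{gen}) and (\ref{payoff}) is the empirical measure of all players. A strategy is a $U$-valued process that is predictable with respect to the history of all $N$ states.

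\begin{definition}
The Nash gap $\eps_N(\gamma)$ is the supremum of the increase in expected payoff that player $1$ can obtain by using another strategy, when all other players use the feedback $\gamma$.
\end{definition}

By symmetry, $(\gamma,\dots,\gamma)$ is an $\eps$-Nash equilibrium exactly when $\eps\ge\eps_N(\gamma)$. Abbreviate $x^z=x^{1,z}$. For a norm-continuous flow $\pi$ in $\PP(E^N)$ define the \emph{averaged data}
\[
 \bar\nu(t,z,u)=\int\nu(t,z,\mu_{x^z},u)\,\pi_t(dx),
\]
and $\bar J,\bar G$ in the same way, the latter with $\pi_T$. They are one-player data with the same $K$ and $\kappa$. We denote the associated objects by $\bar\Theta,\bar V,\bar V^\gamma$.

\begin{proposition}\label{compare}
Consider any game and any feedback $\gamma$, and average the data over the laws of $Y_t$. Then
\[
 \big|\eps_N(\gamma)-(\bar V(0)-\bar V^\gamma(0),\mu_0)\big|\le C/N .
\]
\end{proposition}

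\begin{proof}
Let $S(t,x)$ be the value function of player $1$, and $W(t,x)$ her payoff under $\gamma$. Both are bounded by $M$. Write $S_{t,x}(y)=S(t,x^y)$. By the verification argument used for (\ref{hjb}),
\[
 \partial_tS+\AF'S+H=0,\qquad H(t,x)=\max_u\Theta(t,x_1,\mu_x,u;S_{t,x}),
\]
with $S(T,x)=G(x_1,\mu_x)$. For $j\ge2$ we have $\osc_jS(T)\le2K/N$ and $\osc_jH\le C/N+2K\osc_jS$. Also $\osc_1S\le2M$. Lemma \ref{osc} and Gronwall's lemma give
\begin{equation}\label{oscS}
 \osc_jS(t)\le C/N,\qquad j\ge2 .
\end{equation}

Put $\bar S(t,z)=\EE S(t,Y_t^z)$. Fix $z$ and apply Dynkin's formula to $(t,x)\mapsto S(t,x^z)$, which does not depend on $x_1$. For $k\geq2$ the kernels $\lambda_k(t,x)$ and $\lambda_k(t,x^z)$ differ by at most $2K/N$. With (\ref{oscS}) we obtain
\begin{equation}\label{Sbar}
 \bar S(t,z)=\bar G(z)+\int_t^T\EE H(s,Y_s^z)\,ds+O(1/N).
\end{equation}

Fix $s$ as well, and let $\vartheta(x,u)=\Theta(s,z,\mu_{x^z},u;S_{s,x})$ and $\bar\vartheta(u)=\EE\vartheta(Y_s,u)$. By (A2) and (\ref{oscS}), all oscillations of $\partial_{u_l}\vartheta(\cdot,u)$ are $O(1/N)$. By Lemma \ref{cov} its variance at $Y_s$ is $O(1/N)$. Taking expectations in (\ref{quad}) gives
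\[
 0\le\EE H(s,Y_s^z)-\max_u\bar\vartheta(u)\le C/N .
\]
Next consider
\[
 \psi(x,x')=\int\big(S_{s,x'}(y)-S_{s,x'}(z)\big)\,\nu(s,z,\mu_{x^z},u,dy).
\]
By (A2) and (\ref{oscS}), $\mix\psi\le C/N^2$. So Lemma \ref{cov} gives $\bar\vartheta(u)=\bar\Theta(s,z,u;\bar S(s))+O(1/N)$, uniformly in $u$.

Inserting the two estimates in (\ref{Sbar}), we see that $\bar S$ solves the averaged HJB equation up to $O(1/N)$, uniformly in $t$ and $z$. By Gronwall's lemma $|\bar S-\bar V|\le C/N$. The same argument, with the control $\gamma$ in place of the maximum and without the variance step, gives $|\bar W-\bar V^\gamma|\le C/N$. Finally, $\eps_N(\gamma)=(\bar S(0)-\bar W(0),\mu_0)$ by independence of the initial states.
\end{proof}

\begin{theorem}\label{rates}
Let $\gamma$ be an equilibrium of a game.

i) If the game is $d$-Lipschitz, then $\eps_N(\gamma)\le C\big(N^{-1}+\sup_tr_N(\mu_t^\gamma)^2\big)$.

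ii) If the game is $\omega$-smooth, then $\eps_N(\gamma)\le C\big(N^{-1}+\omega(2/N)^2\big)$.
\end{theorem}

\begin{proof}
Let $\Theta,V$ refer to the data frozen along $\mu^\gamma$. Each averaged coefficient differs from the frozen one by at most $b=b_N(\gamma)+2K/N$. By (\ref{hjb}) and Gronwall's lemma, $|\bar V-V|\le Cb$. Therefore
\[
 |\nabla_u\bar\Theta(t,z,u;\bar V(t))-\nabla_u\Theta(t,z,u;V(t))|\le Cb .
\]
The control $\gamma(t,z)$ maximizes $\Theta(t,z,\cdot\,;V(t))$. By (\ref{quad}) it maximizes $\bar\Theta(t,z,\cdot\,;\bar V(t))$ up to $Cb^2$. Now (\ref{regret}) gives $\bar V(0)-\bar V^\gamma(0)\le Cb^2$. Propositions \ref{compare} and \ref{bias} complete the proof.
\end{proof}

\begin{remark}
Consider the imitation model of Lucas and Moll \cite{LM} with bounded productivities and square root learning: $E=[1,2]$, $U=[0,1]$, $\nu=u\mathbf 1_{y>z}\,\mu(dy)$, $J=e^{-t}z(1-u^2)$, $G=0$. Its coefficients are affine in $\mu$, so it is $\omega$-smooth with $\omega=0$. For every horizon and initial law it has an equilibrium, and each equilibrium has gap $O(1/N)$.
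\end{remark}

The term $N^{-1}$ in Theorem \ref{rates} is the price of not observing the other players. The second term is the price of using the limit game. It can be avoided, even in the game of Theorem \ref{nonexist}.

\begin{theorem}\label{always}
For every game and every $N\ge2$ there is a feedback $\gamma^N$ with $\eps_N(\gamma^N)\le C/N$.
\end{theorem}

\begin{proof}
Let $\pi_t^\gamma$ be the law of $Y_t$ under $\gamma$. Replacing $\gamma$ by an $\eps$-close feedback with values in a finite net $U_\eps$ changes the kernel of $Y$ by at most $CN\eps$. The new kernel is dominated by the sum, over $u\in U_\eps$, of the kernels for the constant feedback $u$. By Lemma \ref{kernels}, the closed convex hull $\CC$ of all $\pi_t^\gamma$ is almost dominated in $\PP(E^N)$.

Take $\KK$ as in Lemma \ref{fixed}, with $\ell=2NK$. For $\pi\in\KK$ let $\gamma[\pi]$ be the optimal feedback for the data averaged over $\pi$, and put $\TT\pi=\pi^{\gamma[\pi]}$. The averaged coefficients are integrals of bounded functions against $\pi_t$. Hence setwise convergence of flows implies pointwise convergence of the feedbacks, by Lemma \ref{hjbstab}. By (\ref{stab}) and dominated convergence, the images under $\TT$ then converge uniformly in norm. So $\TT$ has a fixed point $\pi$. For $\gamma^N=\gamma[\pi]$ we have $\bar V=\bar V^{\gamma^N}$, and Proposition \ref{compare} applies.
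\end{proof}

\begin{proposition}\label{lower}
i) For every $d$ and every $\mu_0\in\PP$ there is a $d$-Lipschitz game with $T=K=\kappa=m=1$ whose unique equilibrium has gap at least $r_N(\mu_0)^2/8$ for all $N$.

ii) Let $E=[0,1]$ and $0<\alpha\le1$. There is an $\omega$-smooth game, with $\omega(r)=2r^\alpha$, whose unique equilibrium has gap $N^{-2\alpha}/2$.

iii) On $E=[0,1]$ there is a game with coefficients affine in $\mu$ in which every feedback has gap at least $(N-1)/(24N^2)$.
\end{proposition}

\begin{proof}
Take $T=1$, $U=[0,1]$, $\nu=0$, $G=0$ and $J=u\Phi(\mu)-u^2/2$, with $\Phi:\PP\to[0,1]$. The unique equilibrium is the constant $\Phi(\mu_0)$. For every feedback,
\[
 \eps_N(\gamma)=\tfrac12\,\EE\int_0^1\big(\Phi(\mu_\xi)-\gamma(t,\xi_1)\big)^2dt,\qquad\xi\sim\mu_0^{\otimes N}.
\]
For i) take $\Phi(\mu)=d(\mu,\mu_0)/2$. For ii) and iii) let $\mu_0$ be Lebesgue measure. In ii) take $\Phi(\mu)=\sum_z\mu(\{z\})^{1+\alpha}$. Then $D\Phi(\mu,y)=(1+\alpha)\mu(\{y\})^\alpha$, $\Phi(\mu_0)=0$, and $\Phi(\mu_\xi)=N^{-\alpha}$ almost surely. In iii) take $\Phi(\mu)=\int z\,\mu(dz)$. The conditional variance of $\Phi(\mu_\xi)$ given $\xi_1$ is $(N-1)/(12N^2)$.
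\end{proof}

Thus the order $N^{-\min(1,2\alpha)}$ for $\alpha$-H\"older derivatives and the order $1/N$ in Theorem \ref{always} are sharp. We can now state the main result.

\begin{theorem}\label{main}
Let $E$ be a standard Borel space, $\FF$ a non-empty countable class of measurable functions $E\to[-1,1]$, and $d$ the metric (\ref{metric}). For games on $E$ satisfying Hypotheses A and B, the following are equivalent.

i) $d$ is a Glivenko--Cantelli metric.

ii) Every $d$-Lipschitz game has an equilibrium.

iii) Every $d$-Lipschitz game has an $\eps$-equilibrium for every $\eps>0$.

iv) Every equilibrium $\gamma$ of every $d$-Lipschitz game satisfies $\eps_N(\gamma)\to0$.

\noindent Moreover, let $r_N^*=\sup_\mu r_N(\mu)$, and let $\eps_N^*$ be the supremum of $\eps_N(\gamma)$ over all equilibria of all $d$-Lipschitz games with $T=K=\kappa=m=1$. If $d\not\equiv0$, there is a constant $C_d$ such that
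\[
 \tfrac18(r_N^*)^2\le\eps_N^*\le C_d\,(r_N^*)^2\qquad\text{for all }N\ge2 .
\]
\end{theorem}

\begin{proof}
Theorem \ref{exist} gives i)$\Rightarrow$ii), and ii)$\Rightarrow$iii) is trivial. Theorem \ref{nonexist} gives iii)$\Rightarrow$i). Theorem \ref{rates} i) and Proposition \ref{bias} i) give i)$\Rightarrow$iv). Proposition \ref{lower} i) gives iv)$\Rightarrow$i), and also the lower bound on $\eps_N^*$.

If $d\not\equiv0$, some $f\in\FF$ takes different values at two points $z,z'$. Sampling from $\frac12(\delta_z+\delta_{z'})$ shows that $r_N^*\ge c_dN^{-1/2}$ with $c_d>0$. The upper bound now follows from Theorem \ref{rates} i).
\end{proof}

\begin{corollary}
i) All games on $E$ satisfying Hypotheses A and B have an equilibrium if and only if $E$ is countable.

ii) For the bounded Lipschitz metric on $[0,1]^k$, $k\ge3$, the gap $\eps_N^*$ has the exact order $N^{-2/k}$. For the Kolmogorov metric on $\RR$ it has the exact order $1/N$.
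\end{corollary}

\begin{proof}
i) Total variation is the metric of the functions $2\cdot\mathbf 1_B-1$, with $B$ in a countable generating algebra. On a countable space it is a Glivenko--Cantelli metric by Scheff\'e's lemma. An uncountable standard Borel space carries a law $\mu$ without atoms, and then $r_N(\mu)=2$.

ii) In the first case $r_N^*$ has the order $N^{-1/k}$, see \cite{Du}. In the second it has the order $N^{-1/2}$, by the Dvoretzky--Kiefer--Wolfowitz inequality.
\end{proof}

\section{Appendix}

We construct the map used in Theorem \ref{nonexist}. We rely on the theorem of Lin and Sternfeld \cite{LS}: \emph{every closed, convex, non-compact subset $\Delta$ of a Banach space admits a Lipschitz map $g:\Delta\to\Delta$ with $\inf_{\xi\in\Delta}\|\xi-g(\xi)\|>0$.} Our map has to be Lipschitz into the stronger norm of $\ell^1$. We achieve this by making its values sparse.

\begin{lemma}\label{LS}
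There are $\tau\in(0,1]$ and a Lipschitz map $h:\ell^\infty\to\ell^1$ satisfying (\ref{h}). Each $h(\zeta)$ has at most $1/\tau$ non-zero coordinates, and the coordinates of $h$ are measurable for the product $\sigma$-field.
\end{lemma}

\begin{proof}
The set $\Delta=\{\xi\in c_0:\xi_n\ge0,\ \sum_n\xi_n\le1\}$ is closed, convex and non-compact for the supremum norm, and has diameter one. So there are a Lipschitz map $g:\Delta\to\Delta$ and $\tau\in(0,1]$ with $\|\xi-g(\xi)\|_\infty\ge3\tau$ on $\Delta$. For $\zeta\in\ell^\infty$ put
\[
 c(\zeta)=\min\Big\{c\ge0:\sum_n(\zeta_n-c)^+\le1\Big\},\qquad(Q\zeta)_n=(\zeta_n-c(\zeta))^+ .
\]
The minimum exists by monotone convergence. If $\|\zeta-\zeta'\|_\infty\le r$, then $c(\zeta)+r$ is admissible for $\zeta'$, so $c$ is $1$-Lipschitz. Hence $Q$ is a $2$-Lipschitz retraction of $\ell^\infty$ onto $\Delta$. Its coordinates are measurable for the product $\sigma$-field. As $c_0$ is separable, $Q$ is measurable into $\Delta$. Define
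\[
 h_n(\zeta)=\big(g(Q\zeta)_n-\tau\big)^+ .
\]
Then $h(\zeta)\in\Delta$, and it has at most $1/\tau$ non-zero coordinates. Therefore
\[
 \|h(\zeta)-h(\zeta')\|_1\le\frac2\tau\|h(\zeta)-h(\zeta')\|_\infty\le\frac{4\operatorname{Lip}(g)}\tau\|\zeta-\zeta'\|_\infty .
\]
Finally, since $Qh(\zeta)=h(\zeta)$,
\[
 3\tau\le\|Q\zeta-g(Q\zeta)\|_\infty\le\|Q\zeta-Qh(\zeta)\|_\infty+\tau\le2\|\zeta-h(\zeta)\|_\infty+\tau .\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\bibitem{BHK1} R. Basna, A. Hilbert, V. N. Kolokoltsov, A 1/n Nash equilibrium for non-linear Markov games of mean-field-type on finite state space, arXiv:1403.0426.
\bibitem{BHK2} R. Basna, A. Hilbert, V. N. Kolokoltsov, An approximate Nash equilibrium for pure jump Markov games of mean-field-type on continuous state space, arXiv:1605.05073.
\bibitem{BN} A. Bressan, K. T. Nguyen, Generic properties of first order mean field games, arXiv:2210.14643.
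\bibitem{CL} R. Carmona, D. Lacker, A probabilistic weak formulation of mean field games and applications, Ann. Appl. Probab. 25 (2015).
\bibitem{CF} A. Cecchin, M. Fischer, Probabilistic approach to finite state mean field games, Appl. Math. Optim. 81 (2020).
\bibitem{CST} J.-F. Chassagneux, L. Szpruch, A. Tse, Weak quantitative propagation of chaos via differential calculus on the space of measures, Ann. Appl. Probab. 32 (2022).
\bibitem{CJR} M. Cirant, J. Jackson, D. F. Redaelli, A non-asymptotic approach to monotone stochastic differential games with many players, arXiv:2505.01526.
\bibitem{DT} M. F. Djete, N. Touzi, On approximate Nash equilibria in mean field games, arXiv:2601.20910.
\bibitem{DGG} J. Doncel, N. Gast, B. Gaujal, Discrete mean field games: existence of equilibria and convergence, arXiv:1909.01209.
\bibitem{Du} R. M. Dudley, The speed of mean Glivenko--Cantelli convergence, Ann. Math. Statist. 40 (1969).
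\bibitem{ES} B. Efron, C. Stein, The jackknife estimate of variance, Ann. Statist. 9 (1981).
\bibitem{HMC} M. Huang, R. P. Malham\'e, P. E. Caines, Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle, Commun. Inf. Syst. 6 (2006).
\bibitem{JL} J. Jackson, D. Lacker, Approximately optimal distributed stochastic controls beyond the mean field setting, arXiv:2301.02901.
\bibitem{Ja} J. Jacod, Multivariate point processes: predictable projection, Radon--Nikodym derivatives, representation of martingales, Z. Wahrsch. Verw. Gebiete 31 (1975).
\bibitem{KLY} V. N. Kolokoltsov, J. Li, W. Yang, Mean field games and nonlinear Markov processes, arXiv:1112.3744.
\bibitem{La} D. Lacker, Mean field games via controlled martingale problems: existence of Markovian equilibria, arXiv:1404.2642.
\bibitem{LL} J.-M. Lasry, P.-L. Lions, Mean field games, Jpn. J. Math. 2 (2007).
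\bibitem{Li} T. M. Liggett, Interacting Particle Systems, Springer, 1985.
\bibitem{LS} P. K. Lin, Y. Sternfeld, Convex sets with the Lipschitz fixed point property are compact, Proc. Amer. Math. Soc. 93 (1985), 633--639.
\bibitem{Liu} J. Liu, Nash bounds for entropy-regularized linear-quadratic games with continuous types, arXiv:2611.38871.
\bibitem{LM} R. E. Lucas, B. Moll, Knowledge growth and the allocation of time, J. Polit. Econ. 122 (2014).
\bibitem{Pl} S. R. Pliska, Controlled jump processes, Stochastic Process. Appl. 3 (1975).
\bibitem{Ry} R. A. Ryan, Dunford--Pettis properties, Bull. Acad. Polon. Sci. S\'er. Sci. Math. 27 (1979).
\bibitem{ST} R. S. Simon, G. Tomkowicz, A Bayesian game without $\eps$-equilibria, Israel J. Math. 227 (2018).
\bibitem{vH} R. van Handel, The universal Glivenko--Cantelli property, Probab. Theory Related Fields 155 (2013), 911--934.
\end{thebibliography}

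\end{document}
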